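\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Conditional Wasserstein Duality by a Greedy Choice of Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The loss of conditional Wasserstein GANs rests on a dual formula for the conditional
Wasserstein-1 distance, whose test functions are 1-Lipschitz for every fixed observation.
Chemseddine, Hagemann, Steidl and Wald proved this formula with an infinite-dimensional minimax
theorem, and other derivations start from Kantorovich duality. In this paper, we give a proof of
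less than a page which relies on no duality, separation or measurable selection theorem. We choose
the atoms of a transport plan one after another, and a single telescoping sum controls both the
cost and the marginals. Beyond basic integration, only the theorems of Helly and Weierstrass are
used. The same construction works on unbounded sets and yields the representation of the
conditional Wasserstein-$p$ distance by the Wasserstein distances of the posteriors.
\end{abstract}

\section{Introduction}
In a Bayesian inverse problem, one observes $Y$ and asks for the posterior $P_{X|Y=y}$ of an
unknown $X$. A conditional generative model with output $Z$ is usually trained by comparing the
joint measures $P_{Y,X}$ and $P_{Y,Z}$. For this purpose, \citet{CHSW} study the conditional
Wasserstein distance $W_{p,Y}$, in which transport plans may not change the observation. Their
main theorem \citep[Theorem 4]{CHSW} says that, on compact sets,
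\begin{equation}\label{eq:dual}
W_{1,Y}(P_{Y,X},P_{Y,Z})=\sup_{h\in\F}\big\{\E_{Y,X}[h]-\E_{Y,Z}[h]\big\},
\end{equation}
where $\F$ consists of the bounded, upper semicontinuous functions $h(y,x)$ that are 1-Lipschitz
in $x$ for every $y$. The right-hand side is the conditional Wasserstein GAN loss of \citet{AO}.

The inequality ``$\ge$'' in \eqref{eq:dual} takes one line. The difficulty is to produce a cheap
transport plan from a bound on the right-hand side, and this is normally left to a theorem of
convex duality. We observe that the bound directly provides one cheap \emph{point} $(y,x,z)$,
whatever centered penalties are added to the cost. If the penalties are the moment errors of the
points chosen so far, then the empirical measures of these points accumulate at the desired plan.

\medskip\noindent\textbf{Contributions}
\begin{itemize}
\item We prove \eqref{eq:dual} with the original assumptions and the original class $\F$. The
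central step is the expansion of a square. No minimax theorem, Hahn--Banach theorem, linear
programming duality, disintegration or result from optimal transport (OT) is needed.
\item By a small change of the construction, we obtain \eqref{eq:dual} on unbounded sets and with
jointly Lipschitz test functions.
\item We deduce the other basic result on $W_{p,Y}$, its description by the posteriors
\citep[Proposition 1]{CHSW}, without selecting optimal plans measurably in $y$.
\end{itemize}

\noindent\textbf{Related work}
We know of three routes to formulas of the type \eqref{eq:dual}. First, \citet{CHSW} set up a
Lagrangian on a cone of measures, verify the assumptions of a minimax theorem in topological vector
spaces, and finish with a $c$-transform in the second variable. We keep this classical last step
and replace everything before it. Second, one can apply the Kantorovich--Rubinstein theorem for
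each $y$ and then exchange supremum and integral. This is done by \citet[Theorem 2.1]{DPR}, who
build on \citet{CRV} and obtain measurable test functions, and more recently by
\citet[Proposition 3.6]{BP}. The passage to plans between the joint measures uses measurable
selection, see also \citet[Lemma 2]{TI}. Third, \citet[Proposition 3.6]{HHT} apply the general
Kantorovich duality \citep[Theorem 5.10]{V} to a modified cost and obtain integrable potentials.
This is brief, but the construction of the plan is then contained in the quoted theorem. A duality
with bounded continuous potentials on metric fiber bundles is due to \citet[Theorem 1.5]{KT}. In
view of these works, we claim novelty for the proofs only, also on unbounded sets.

For Kantorovich duality itself, \citet{E} gives a simple proof which treats bounded continuous
costs by the Hahn--Banach theorem and semicontinuous costs by approximation. Closest in spirit to
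our argument are \citet{KMSa,KMSb}, who avoid the Hahn--Banach theorem by penalizing the marginals
quadratically. They work with densities under a capacity constraint, show that the penalized
problem has a minimizer, derive its Euler--Lagrange conditions, and then remove the penalty and
the constraint. We also use a quadratic penalty, but never minimize over measures.

The greedy rule and its telescoping estimate are borrowed from learning and optimization. They go
back to approachability \citep{B} and the perceptron \citep{No}. Without the cost term, the rule is
kernel herding \citep{CWS}. With it, it is the drift-plus-penalty method, see \citet{Ne}, where
each step is bounded by comparison with a primal solution. We bound each step by the dual value
instead, and this turns the estimate into a proof of duality. The idea of proving a minimax theorem
by a learning algorithm is known as well, see \citet{FS} for matrix games. We are not aware of an
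earlier proof of a transport duality along these lines.

\medskip\noindent\textbf{Outline of the paper}
Section \ref{sec:prelim} fixes the notation and lists the facts we use. The dual formula and the
greedy rule are the subject of Section \ref{sec:dual}. Section \ref{sec:ext} treats unbounded sets
and the relation to the posteriors. The complete proof of \eqref{eq:dual} is Appendix
\ref{app:dual}, and the extensions are proved in Appendix \ref{app:ext}.

\section{Preliminaries}\label{sec:prelim}
Let $A\subseteq\R^d$ and $B\subseteq\R^m$ be closed and $p\in[1,\infty)$. We write $\P$ for the
Borel probability measures on a set, $\pi^{i,j}$ for coordinate projections, $\sharp$ for the push
forward, $\Gamma$ for the set of couplings of two measures and $W_p$ for the usual Wasserstein
distance. The set $\P_{p,Y}(A\times B)$ contains the probability measures with finite $p$-th moment
and first marginal $P_Y$. Throughout,
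\[
\mu:=P_{Y,X}\in\P_{p,Y}(A\times B),\qquad \nu:=P_{Y,Z}\in\P_{p,Y}(A\times B),\qquad
T:=A\times B\times B.
\]
Following \citet{CHSW}, let $\Gamma^4_Y$ be the set of $\alpha\in\Gamma(\mu,\nu)$ with
$\pi^{1,3}_\sharp\alpha=\Delta_\sharp P_Y$, where $\Delta(y)=(y,y)$. The
\emph{conditional Wasserstein-$p$ distance} is given by
\[
W_{p,Y}^p(\mu,\nu):=\inf_{\alpha\in\Gamma^4_Y}\int\|(y_1,x_1)-(y_2,x_2)\|^p\dd\alpha .
\]
A coupling belongs to $\Gamma_Y^4$ exactly if it is concentrated on $\{y_1=y_2\}$, and
$(y,x,z)\mapsto(y,x,y,z)$ is a homeomorphism from $T$ onto this set. Dropping the repeated
coordinate therefore identifies $\Gamma^4_Y$ with
$\Gamma^3_Y:=\{\beta\in\P(T):\pi^{1,2}_\sharp\beta=\mu,\ \pi^{1,3}_\sharp\beta=\nu\}$, and
\begin{equation}\label{eq:three}
W_{p,Y}^p(\mu,\nu)=\inf_{\beta\in\Gamma^3_Y}\int_T\|x-z\|^p\dd\beta(y,x,z).
\end{equation}

For the main theorem, we need two classical facts about a compact set $K\subset\R^n$.
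\begin{itemize}
\item \emph{Helly's selection theorem.} Every sequence in $\P(K)$ has a subsequence which converges
weakly, i.e., against all continuous functions, to an element of $\P(K)$.
\item \emph{Weierstrass' approximation theorem.} The polynomials are dense in $C(K)$. In
particular, a measure in $\P(K)$ is determined by its moments.
\end{itemize}

The following standard facts \citep[Sections 5.1 and 5.3]{AGS} enter only in Section
\ref{sec:ext}. On a closed subset of $\R^n$, probability measures $\rho_j$ which converge to a
probability measure $\rho$ against all compactly supported continuous functions converge weakly.
In this case $(\rho_j)_j$ is tight, and $\int c\dd\rho\le\liminf_j\int c\dd\rho_j$ for continuous
$c\ge0$. Conversely, a tight sequence has a weakly convergent subsequence by Prokhorov's theorem.
Finally, a probability measure $\rho$ on $A\times B$ or $T$ with first marginal $P_Y$ has a
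$P_Y$-a.e.\ unique \emph{disintegration}, i.e., a Borel family of probability measures $\rho_y$
with $\rho=\int\delta_y\otimes\rho_y\dd P_Y(y)$. Thus $\mu_y=P_{X|Y=y}$ and $\nu_y=P_{Z|Y=y}$.

\section{Dual Formulation of $W_{1,Y}$ via Greedy Points}\label{sec:dual}
The following statement is Theorem 4 of \citet{CHSW}. We prove it in Appendix \ref{app:dual}.

\begin{theorem}\label{thm:main}
Suppose that $A$ and $B$ are compact. Let $\F$ be the class of all bounded, upper semicontinuous
$h:A\times B\to\R$ such that $h(y,\cdot)$ is 1-Lipschitz for every $y\in A$. Then
\[
W_{1,Y}(\mu,\nu)=\sup_{h\in\F}\Big\{\int h\dd\mu-\int h\dd\nu\Big\}.
\]
\end{theorem}

Let us describe the mechanism. To a point $w=(y,x,z)\in T$ we assign the vector $\Phi(w)$ of the
amounts by which the weighted monomials at $(y,x)$ and $(y,z)$ miss the moments of $\mu$ and $\nu$.
Given the accumulated error $s$ of the previous points, a good next point is a minimizer of
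\[
w\mapsto\|x-z\|+2\langle s,\Phi(w)\rangle .
\]
Whatever $s$ is, the minimum does not exceed the supremum in Theorem \ref{thm:main}. As a
consequence, the average cost of the first $n$ points is at most this supremum plus
$\sup\|\Phi\|^2$, which the weights make as small as we like. At the same time, their average error
is $O(n^{-1/2})$. The constraint on the observation needs no attention, since each point has only
one $y$-coordinate.

If $A$ is a single point, then Theorem \ref{thm:main} is the Kantorovich--Rubinstein theorem on
$B$. So this theorem is reproved along the way.

\section{Unbounded Sets and Relation to the Posteriors}\label{sec:ext}
Now let $A$ and $B$ be merely closed, for instance the whole spaces. Denote by $\mathcal C$ the set
of pairs $(f,g)$ of bounded Lipschitz functions on $A\times B$ with
$\int f\dd\mu=\int g\dd\nu=0$, and put
\[
M_p(f,g):=\inf_{(y,x,z)\in T}\big\{\|x-z\|^p+f(y,x)+g(y,z)\big\}.
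\]
With compactly supported functions in place of the monomials, the greedy rule gives the next
proposition. The results of this section are proved in Appendix \ref{app:ext}.

\begin{proposition}\label{prop:general}
For every $p\in[1,\infty)$, the infimum in \eqref{eq:three} is attained and
\[
W_{p,Y}^p(\mu,\nu)=\sup_{(f,g)\in\mathcal C}M_p(f,g).
\]
\end{proposition}

For $p=1$, this removes the compactness assumption from Theorem \ref{thm:main}, so that Gaussian
noise and Gaussian latent measures are covered.

\begin{corollary}\label{cor:closed}
Theorem \ref{thm:main} remains true for closed $A,B$ and all $\mu,\nu\in\P_{1,Y}(A\times B)$. The
supremum is unchanged if it is restricted to those $h\in\F$ which are Lipschitz on $A\times B$.
\end{corollary}

We also recover Proposition 1 of \citet{CHSW}, which we state in terms of $\Gamma^3_Y$. Its
original proof glues together a measurable selection of optimal plans between the posteriors. Here
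such a selection is a by-product.

\begin{corollary}\label{cor:post}
For every $p\in[1,\infty)$, we have:
\begin{itemize}
\item[i)] $W_{p,Y}^p(\mu,\nu)=\E_{y\sim P_Y}\big[W_p^p(\mu_y,\nu_y)\big]$.
\item[ii)] If $\beta$ is optimal in \eqref{eq:three}, then $\beta_y$ is an optimal plan for
$W_p(\mu_y,\nu_y)$ for $P_Y$-a.e.\ $y$.
\item[iii)] There is a Borel family $(\beta_y)_y$, with $\beta_y$ optimal for $W_p(\mu_y,\nu_y)$
for $P_Y$-a.e.\ $y$, such that $\int\delta_y\otimes\beta_y\dd P_Y(y)$ is optimal in
\eqref{eq:three}.
\end{itemize}
\end{corollary}

Corollary \ref{cor:post} extends to Borel sets $A,B$, since we may regard $\mu$ and $\nu$ as
measures on $\R^d\times\R^m$.

\section{Conclusions}
We derived the dual formula for the conditional Wasserstein-1 distance from a $c$-transform, a
telescoping sum and the extraction of one subsequence. The transport plan, which is otherwise
supplied by an abstract duality theorem, appears as a limit of greedily chosen empirical measures.
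The argument carries over to unbounded sets and to the description of $W_{p,Y}$ by the posteriors.
Each step is a global minimization over $T$, so we propose the rule as a method of proof and make
no claim about its numerical efficiency.

\appendix

\section{Proofs of Section \ref{sec:dual}}\label{app:dual}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $D$ denote the supremum, and set $c(w):=\|x-z\|$ for $w=(y,x,z)\in T$. For $h\in\F$ and
$\beta\in\Gamma^3_Y$, we have
\begin{equation}\label{eq:easy}
\int h\dd\mu-\int h\dd\nu=\int\big(h(y,x)-h(y,z)\big)\dd\beta\le\int c\dd\beta ,
\end{equation}
so $D\le W_{1,Y}(\mu,\nu)$ by \eqref{eq:three}. For the converse, we may assume $D<\infty$. Fix
$\varepsilon>0$.

\medskip\noindent\emph{Step 1: One point.}
Let $f,g\in C(A\times B)$ with $\int f\dd\mu=\int g\dd\nu=0$, and define
\begin{equation}\label{eq:h}
h(y,x):=\inf_{z\in B}\big\{\|x-z\|+g(y,z)\big\}.
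\end{equation}
Then $\inf g\le h\le g$, and $h$ is an infimum of continuous functions which are 1-Lipschitz in
$x$. Hence $h\in\F$ and $\int h\dd\nu\le0$. Since an infimum is at most an average,
\begin{equation}\label{eq:point}
\inf_{w\in T}\big\{c(w)+f(y,x)+g(y,z)\big\}=\inf_{A\times B}(f+h)
\le\int h\dd\mu\le\int h\dd\mu-\int h\dd\nu\le D .
\end{equation}
The first infimum is attained because $T$ is compact.

\medskip\noindent\emph{Step 2: A sequence of points.}
Let $\varphi_1,\varphi_2,\dots$ be the monomials on $A\times B$, multiplied by positive constants
such that $\sum_k\|\varphi_k\|_\infty^2\le\varepsilon/8$. Then
\[
\Phi(w):=\Big(\varphi_k(y,x)-\int\varphi_k\dd\mu,\ \
\varphi_k(y,z)-\int\varphi_k\dd\nu\Big)_{k\ge1}\in\ell^2
\]
satisfies $\|\Phi(w)\|^2\le\varepsilon$. For $s=(a_k,b_k)_k\in\ell^2$, we have
$2\langle s,\Phi(w)\rangle=f(y,x)+g(y,z)$ with
\begin{equation}\label{eq:fg}
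f:=2\sum_k a_k\Big(\varphi_k-\int\varphi_k\dd\mu\Big),\qquad
g:=2\sum_k b_k\Big(\varphi_k-\int\varphi_k\dd\nu\Big).
\end{equation}
Both series converge uniformly by the Cauchy--Schwarz inequality. Thus Step 1 applies and gives
$w\in T$ with $c(w)+2\langle s,\Phi(w)\rangle\le D$. Expanding the square, we get
\begin{equation}\label{eq:step}
c(w)+\|s+\Phi(w)\|^2-\|s\|^2\le D+\varepsilon .
\end{equation}
Starting from $s_0:=0$, let $w_i$ be such a point for $s=s_{i-1}$ and put
$s_i:=s_{i-1}+\Phi(w_i)$. Summing \eqref{eq:step} over $i=1,\dots,n$ yields
\begin{equation}\label{eq:sum}
\sum_{i=1}^n c(w_i)+\Big\|\sum_{i=1}^n\Phi(w_i)\Big\|^2\le n(D+\varepsilon).
\end{equation}

\medskip\noindent\emph{Step 3: The plan.}
Both terms on the left of \eqref{eq:sum} are nonnegative, so
$\beta_n:=\frac1n\sum_{i=1}^n\delta_{w_i}$ fulfills
\begin{equation}\label{eq:emp}
\int c\dd\beta_n\le D+\varepsilon,\qquad
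\Big\|\int\Phi\dd\beta_n\Big\|^2\le\frac{D+\varepsilon}{n}.
\end{equation}
By Helly's theorem, a subsequence converges weakly to some $\beta\in\P(T)$. Since $c$ and the
coordinates of $\Phi$ are continuous, $\int c\dd\beta\le D+\varepsilon$ and every coordinate of
$\Phi$ has $\beta$-integral zero. The latter says that $\pi^{1,2}_\sharp\beta$ has the moments of
$\mu$ and $\pi^{1,3}_\sharp\beta$ those of $\nu$. By Weierstrass' theorem, $\beta\in\Gamma^3_Y$.
Therefore $W_{1,Y}(\mu,\nu)\le D+\varepsilon$ for every $\varepsilon>0$.
\end{proof}

\section{Proofs of Section \ref{sec:ext}}\label{app:ext}
\begin{proof}[Proof of Proposition \ref{prop:general}]
Now let $c(w):=\|x-z\|^p$ and $D:=\sup_{\mathcal C}M_p\ge M_p(0,0)=0$. The set $\Gamma^3_Y$
contains the plan with disintegration $\mu_y\otimes\nu_y$, whose cost is finite by the moment
assumption. Integrating $M_p(f,g)\le c(w)+f(y,x)+g(y,z)$ against any $\beta\in\Gamma^3_Y$ shows
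$D\le W_{p,Y}^p(\mu,\nu)<\infty$. It remains to find $\beta\in\Gamma^3_Y$ with
$\int c\dd\beta\le D$.

Fix compactly supported Lipschitz functions $\psi_1,\psi_2,\dots$ which are dense in
$C_c(A\times B)$ for the supremum norm. Given $\varepsilon>0$, we run Step 2 of Appendix
\ref{app:dual} with positive multiples $\varphi_k$ of $\psi_k$ such that
\[
\sum_k\big(\|\varphi_k\|_\infty^2+\mathrm{Lip}(\varphi_k)^2\big)\le\varepsilon/8 .
\]
By the Cauchy--Schwarz inequality, the pair \eqref{eq:fg} lies in $\mathcal C$ for every
$s\in\ell^2$. So the definition of $D$ provides $w\in T$ with
$c(w)+2\langle s,\Phi(w)\rangle\le D+\varepsilon$. Consequently, \eqref{eq:step}, \eqref{eq:sum}
and \eqref{eq:emp} hold with $D+2\varepsilon$ in place of $D+\varepsilon$. Taking
$\varepsilon=1/j$ and then $n$ large enough, we obtain $\gamma_j\in\P(T)$ with
$\int c\dd\gamma_j\le D+2/j$ and
\[
\Big|\int\psi_k\dd\pi^{1,2}_\sharp\gamma_j-\int\psi_k\dd\mu\Big|
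+\Big|\int\psi_k\dd\pi^{1,3}_\sharp\gamma_j-\int\psi_k\dd\nu\Big|\le\frac1j
\qquad\text{for all }k\le j .
\]
By density, $\pi^{1,2}_\sharp\gamma_j\to\mu$ and $\pi^{1,3}_\sharp\gamma_j\to\nu$ against
$C_c(A\times B)$, and hence weakly. Both sequences of marginals are thus tight, and so is
$(\gamma_j)_j$. A weak limit $\beta$ of a subsequence belongs to $\Gamma^3_Y$, and
$\int c\dd\beta\le D$ since $c$ is continuous and nonnegative.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:closed}]
Inequality \eqref{eq:easy} does not use compactness. Conversely, let $(f,g)\in\mathcal C$ and
define $h$ by \eqref{eq:h}. As before, $\inf g\le h\le g$ and $h\in\F$. Moreover, $h$ is Lipschitz
on $A\times B$, being an infimum of functions with the common Lipschitz constant
$1+\mathrm{Lip}(g)$. As in \eqref{eq:point}, we have $M_1(f,g)\le\int h\dd\mu-\int h\dd\nu$. Taking
the supremum over $\mathcal C$ and applying Proposition \ref{prop:general} gives both claims.
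\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:post}]
By Proposition \ref{prop:general}, optimal plans in \eqref{eq:three} exist. Let $\beta$ be any of
them. By uniqueness of disintegrations, $\beta_y\in\Gamma(\mu_y,\nu_y)$ for $P_Y$-a.e.\ $y$. Choose
$(f_j,g_j)\in\mathcal C$ with $M_p(f_j,g_j)\to W_{p,Y}^p(\mu,\nu)$, and consider the Borel functions
\[
u(y):=\int\|x-z\|^p\dd\beta_y,\qquad
l_j(y):=M_p(f_j,g_j)-\int f_j(y,\cdot)\dd\mu_y-\int g_j(y,\cdot)\dd\nu_y .
\]
For fixed $y$, we integrate $M_p(f_j,g_j)-f_j(y,x)-g_j(y,z)\le\|x-z\|^p$ against an arbitrary
coupling of $\mu_y$ and $\nu_y$. This gives the first inequality in
\[
l_j(y)\le W_p^p(\mu_y,\nu_y)\le u(y)\qquad\text{for $P_Y$-a.e.\ }y .
\]
On the other hand, $\int(u-l_j)\dd P_Y=W_{p,Y}^p(\mu,\nu)-M_p(f_j,g_j)\to0$. Hence $\sup_jl_j=u$
a.e., and therefore $W_p^p(\mu_y,\nu_y)=u(y)$ for $P_Y$-a.e.\ $y$. This is ii), and it shows that
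the integrand in i) is $P_Y$-measurable. Integration over $y$ gives i), and the family
$(\beta_y)_y$ satisfies iii).
\end{proof}

\end{document}
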